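# A case-deletion proof of the limit theorem for multiple correlation under an independent component model

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof that the adjusted squared multiple correlation coefficient is strongly consistent and that the squared sample coefficient is asymptotically normal. The setting is an independent component model with finite fourth moment, in which the ratio of dimension to sample size tends to a limit below one. Deleting one observation from the regression leads to a differential equation for the characteristic function, so neither a martingale central limit theorem nor results from random matrix theory are needed. The variance given by Zheng et al. (2014) is shown to be correct exactly when a kurtosis term vanishes asymptotically, which their assumptions do not guarantee. Their arccosine approximation under zero correlation holds exactly when the dimension diverges.

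*Some key words:* Case deletion; Independent component model; Kurtosis; Multiple correlation; Stein's method.

## 1. Introduction

The squared sample multiple correlation coefficient $R^2$ is the fraction of the variation in a response that is explained by least squares regression on $p-1$ covariates. When $p$ is comparable with the sample size $n$, it overestimates its population counterpart $\rho^2$ by about $(1-\rho^2)p/n$.

Fisher (1928) found the distribution of $R^2$ for Gaussian data. For an independent component model with $p/n\to q<1$, Zheng et al. (2014, Theorem 2) stated a strong law and a central limit theorem. Li & Hong (2024) obtained a central limit theorem that accounts for the kurtosis of the latent components, and Hong et al. (2025) treated a model that also covers elliptical distributions. Related limits for quadratic forms are due to Bai et al. (2007) and Pan & Zhou (2008). Dörnemann & Dette (2022) handled the residual sum of squares for independent variables by conditioning on the covariates.

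In general the regression error is only uncorrelated with the covariates, and such conditioning is not available. Zheng et al. (2014) use a martingale central limit theorem instead. Its conditional variance involves products of inverse covariance matrices from partly resampled data, and their argument takes some twenty lemmas together with results from random matrix theory.

This article replaces that calculation by the deletion of a single observation. The only outside results used, beyond basic probability and linear algebra, are the inequalities of Rosenthal, Azuma and Paley–Zygmund. The theorem of Zheng et al. (2014) is not true in all the generality in which it is printed, as § 4 shows, and we prove each of its assertions in exactly the cases where it holds. The effect of kurtosis was found earlier by Li & Hong (2024); our contribution is the proof. The proofs in that paper and in Hong et al. (2025) were not available to us, so our detailed comparison is with Zheng et al. (2014). We do not treat $p\geqslant n$; for $p>n$ see Hong et al. (2026).

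## 2. A brief review of least squares

Let $y_1,\ldots,y_n$ be the responses and let $T=\sum_i(y_i-\bar y)^2$. Then $(1-R^2)T$ is the residual sum of squares after regression on an intercept and the $p-1$ covariates, where $2\leqslant p<n$. We put $R^2=0$ if $T=0$. The adjusted coefficient is

$$R^{*2}=\max\Big\{R^2-\frac{p-1}{n-p}(1-R^2),\ 0\Big\}.$$

Consider any regression of numbers $\epsilon_i$ on $p$-dimensional vectors $x_i$, with residuals $e_i$, leverages $1-w_i\in[0,1]$ and residual sum of squares $F$. Then

$$F=\sum_i\epsilon_ie_i=\sum_ie_i^2\leqslant\sum_i\epsilon_i^2,\qquad \sum_iw_i=n-p, \tag{1}$$

where the last identity requires the design to have full rank.

Now delete the first case, and suppose that $M=(\sum_{i\geqslant2}x_ix_i^{\mathrm T})^{-1}$ exists. Let $F_-$ be the new residual sum of squares, and let $r=\epsilon_1-x_1^{\mathrm T}M\sum_{i\geqslant2}x_i\epsilon_i$ be the error in predicting the deleted response. By the Sherman–Morrison formula, restoring the case moves the coefficient vector by $w_1rMx_1$, and

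$$w_1=(1+x_1^{\mathrm T}Mx_1)^{-1},\qquad e_1=w_1r,\qquad F-F_-=w_1r^2. \tag{2}$$

These identities are familiar from regression diagnostics (Cook & Weisberg, 1982).

## 3. A case-deletion framework

We use the model and normalization of Zheng et al. (2014). The response and the covariates are

$$Y_i=\begin{pmatrix}d_1\\ D_2\end{pmatrix}X_i\quad(i=1,\ldots,n), \tag{3}$$

where $d_1$ is $1\times m$, $D_2$ is $(p-1)\times m$ with $m\geqslant p$, and

$$\|d_1\|=1,\qquad D_2D_2^{\mathrm T}=I_{p-1},\qquad d_1D_2^{\mathrm T}=(\rho,0,\ldots,0).$$

The entries of $X_1,\ldots,X_n$ are independent copies of a variable $\xi$ with mean zero and variance one. The law of $\xi$ and the value $\rho\in[0,1]$ are fixed, whereas $p$, $m$, $d_1$ and $D_2$ may depend on $n$. No upper bound is placed on $m$.

Write $q_n=p/n$, $\kappa=E(\xi^4)-3$ and $d=d_1^{\mathrm T}$, and let $v^{\mathrm T}$ be the first row of $D_2$. With $d_k$ and $v_k$ denoting the coordinates of $d$ and $v$, and $q=\lim q_n$, define

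$$\sigma^2(t)=2(1-q)(1-t)^2\{q+2(1-q)t\},\qquad \gamma_n=\sum_{k=1}^m\{(d_k-\rho v_k)^2-(1-\rho^2)d_k^2\}^2 .$$

The first expression is formula (4) of Zheng et al. (2014) in factorized form. The sequence $\gamma_n$ is bounded.

**Theorem 1.** *In model (3), let $E(\xi^4)<\infty$ and $q_n\to q\in[0,1)$. Then $R^{*2}\to\rho^2$ almost surely. Along any subsequence on which $\kappa\gamma_n$ has a limit $\gamma$,*

$$n^{1/2}\{R^2-q_n-(1-q_n)\rho^2\}\to N\{0,\ \sigma^2(\rho^2)+(1-q)^2\gamma\}$$

*in distribution.*

The next result determines when the limits stated by Zheng et al. (2014) are valid. Let $g(x)=\int_0^x(1-q)/\sigma(t)\,\mathrm dt$.

**Theorem 2.** *Assume the conditions of Theorem 1. If $0<\rho<1$, each of the limits in distribution*

$$n^{1/2}\{R^2-q_n-(1-q_n)\rho^2\}\to N\{0,\sigma^2(\rho^2)\}, \tag{4}$$

$$n^{1/2}(R^{*2}-\rho^2)\to N\{0,\sigma^2(\rho^2)/(1-q)^2\}, \tag{5}$$

$$n^{1/2}\{g(R^{*2})-g(\rho^2)\}\to N(0,1) \tag{6}$$

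*holds if and only if $\kappa\gamma_n\to0$. If $\rho=0$, then (4) always holds, with $\sigma^2(0)=2q(1-q)$, and*

$$(2n)^{1/2}\{\arccos(R)-\arccos(q_n^{1/2})\}\to N(0,1) \tag{7}$$

*holds if and only if $p\to\infty$.*

If $\rho=1$, then almost surely $R^2=1$ for all large $n$. Thus (4) and (5) hold with variance zero, while (6) is undefined because $g(1)=\infty$.

Zheng et al. (2014) assume that $\|d\|_\infty\to0$ or that $\kappa=0$. Neither assumption is needed for consistency or for the case $\rho=0$. If $\|d\|_\infty\to0$, then $\gamma_n=\rho^4\sum_kv_k^4+o(1)$, so (4) holds precisely when $\kappa=0$, $\rho=0$ or $\|v\|_\infty\to0$. Their main simulation design has $|v_k|=p^{-1/2}$ and meets the last condition.

The idea of the proof is as follows. Let $\epsilon_i$ be the standardized population regression error, and let $r_i$ be the prediction error when case $i$ is deleted. By (1) and (2),

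$$F-(n-p)=\sum_iw_i(\epsilon_ir_i-1).$$

Given the other cases, $\epsilon_ir_i-1$ has mean exactly zero, and this needs only that the error is uncorrelated with the covariates. The weight $w_i$ is close to $1-q_n$, and deleting case $i$ lowers $F$ by $w_ir_i^2$. One Taylor expansion therefore gives both normality and the variance, which reduces to the covariance of two quadratic forms in a single observation.

Proving normality through a differential equation for the characteristic function is the method of Stein (1972) and Tikhomirov (1980), applied to random matrices by Lytova & Pastur (2009). Case deletion was used in high-dimensional regression by El Karoui et al. (2013), and the concentration of leverages was studied by Anatolyev & Yaskov (2017). Our eigenvalue bound is a variant of the barrier method of Batson et al. (2012), Srivastava & Vershynin (2013) and Chafaï & Tikhomirov (2018), in a variational form related to that of Allen-Zhu et al. (2015). The strong law is obtained through complete convergence, as in Hsu & Robbins (1947).

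## 4. An example

Let $0<\rho<1$ and $m\to\infty$, and take

$$d=(m-1)^{-1/2}(0,1,\ldots,1)^{\mathrm T},\qquad v=\rho d+(1-\rho^2)^{1/2}(1,0,\ldots,0)^{\mathrm T}.$$

Choose the other rows of $D_2$ to be orthonormal and orthogonal to $d$ and $v$. Then $\|d\|_\infty\to0$, so the assumptions of Zheng et al. (2014) hold, but $\gamma_n\to\rho^4(1-\rho^2)^2$. Hence (4)–(6) fail whenever $\kappa\neq0$.

For centred exponential components, with $q=0{\cdot}2$ and $\rho=0{\cdot}8$, the limiting variance is about $1{\cdot}8\,\sigma^2(\rho^2)$. A nominal 95% interval based on (5) then has limiting coverage of about 86%.

The missing term is discarded in inequality (2.14) of their Supplementary Material. That inequality bounds fourth powers of the fitted loadings in terms of $\|d\|_\infty$, whereas these loadings estimate $\rho v$.

## Appendix

We first fix notation, then prove the two parts of Theorem 1, and then prove Theorem 2. Lemmas A4 and A5 are placed at the end and do not depend on the other lemmas.

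### *Notation and elementary facts*

Constants $C$ do not depend on $n$. We write $\tau=1-q_n$ and $\mu_3=E(\xi^3)$. Euclidean and operator norms are denoted by $\|\cdot\|$, and $|Z|_j=(E|Z|^j)^{1/j}$. Expectation over $X_1$ alone is $E_*$, and expectation given $X_1,\ldots,X_i$ is $E_i$.

For martingale differences $\eta_1,\ldots,\eta_n$ with conditional variances $s_i^2$, and for $Z\geqslant0$, we use the following inequalities.

- Rosenthal: $E|\sum\eta_i|^j\leqslant C_j\{E(\sum s_i^2)^{j/2}+\sum E|\eta_i|^j\}$ for $j\geqslant2$ (Hall & Heyde, 1980, Theorem 2.12).
- Azuma: $\mathrm{pr}(\sum\eta_i\leqslant-x)\leqslant\exp\{-x^2/(2ns^2)\}$ for $x>0$, if all $|\eta_i|\leqslant s$.
- Paley–Zygmund: $\mathrm{pr}(Z\geqslant EZ/2)\geqslant(EZ)^2/\{4E(Z^2)\}$.

**Moments.** To absorb the intercept, give each $X_i$ a zeroth coordinate equal to one, and give $d$, $v$ and the rows of $D_2$ a zeroth coordinate equal to zero. Write $X=X_1=(\xi_0,\ldots,\xi_m)^{\mathrm T}$, so that $\xi_0=1$ and $E(XX^{\mathrm T})=I$. For symmetric $B$,

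$$X^{\mathrm T}BX-\mathrm{tr}\,B=\sum_{k\geqslant1}B_{kk}(\xi_k^2-1)+2\sum_{0\leqslant j<k}B_{jk}\xi_j\xi_k .$$

Multiplying out gives

$$\mathrm{var}(X^{\mathrm T}BX)\leqslant C\,\mathrm{tr}\,B^2, \tag{A1}$$

$$\mathrm{cov}\{X^{\mathrm T}BX,(a^{\mathrm T}X)(h^{\mathrm T}X)\}=2a^{\mathrm T}Bh+\sum_{k\geqslant1}(\kappa B_{kk}+2\mu_3B_{0k})a_kh_k\quad(a_0=h_0=0). \tag{A2}$$

For $K>0$, split $X=X'+X''$, where $X''$ has coordinates $\xi_kI(|\xi_k|>K)$ minus their means. For $\|h\|\leqslant1$ and $2\leqslant j\leqslant8$, Rosenthal's inequality yields

$$E|h^{\mathrm T}X'|^j\leqslant C\{1+E(|\xi|^j;|\xi|\leqslant K)\},\qquad E|h^{\mathrm T}X''|^j\leqslant CE(|\xi|^j;|\xi|>K), \tag{A3}$$

with $C$ independent of $K$. Taking $j=8$ in the first bound and $j=4$ in the second shows that the variables $(h^{\mathrm T}X)^4$ are uniformly integrable over all $m$ and $\|h\|\leqslant1$. We repeatedly use the fact that a uniformly integrable sequence tending to zero in probability does so in mean.

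**The regression.** Let $H$ be the span of $d$, the rows of $D_2$ and the zeroth coordinate vector $\iota$. Let $z_i$ be the orthogonal projection of $X_i$ on $H$, and regard

$$S=\sum_{i\geqslant1}z_iz_i^{\mathrm T},\qquad S_-=\sum_{i\geqslant2}z_iz_i^{\mathrm T}$$

as operators on $H$. By Lemma A4 for $n-1$ observations, there is $c\in(0,1)$ such that

$$\Omega=\{\lambda_{\min}(S_-)\geqslant cn\}\quad\text{satisfies}\quad\mathrm{pr}(\Omega^{\mathrm c})=O(n^{-2}).$$

Hence, almost surely, $\lambda_{\min}(S)\geqslant cn$ and $T>0$ for all large $n$. This settles the case $\rho=1$, where $d=v$ and $\gamma_n=0$. From now on $\rho<1$, so $\dim H=p+1$.

For a nonrandom unit vector $a\in H$, apply § 2 to $\epsilon_i=a^{\mathrm T}X_i$ and $x_i=z_i-\epsilon_ia$. The $x_i$ lie in the $p$-dimensional orthogonal complement of $a$ in $H$, and

$$F=F(a)=\min\{h^{\mathrm T}Sh:h\in H,\ a^{\mathrm T}h=1\}.$$

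This equals $1/(a^{\mathrm T}S^{-1}a)$ when $S$ is invertible.

The unit vector $u=(d-\rho v)/(1-\rho^2)^{1/2}$ is orthogonal to $\iota$ and to the rows of $D_2$. Therefore $(1-R^2)T=(1-\rho^2)F(u)$, and when $T>0$,

$$R^2-q_n-\tau\rho^2=-(1-\rho^2)\frac{F(u)-\tau T}{T},\qquad R^{*2}=\max\Big\{\frac{R^2-q_n}{\tau}+O(n^{-1}),\ 0\Big\}. \tag{A4}$$

**Deletion.** On $\Omega$, let $b=S_-^{-1}a/(a^{\mathrm T}S_-^{-1}a)$ be the minimizer without the first case, and let $M$ be as in § 2, extended by zero to $\mathbb R^{m+1}$. Off $\Omega$, put $b=a$ and $M=0$. Then $(b,M)$ is independent of $X$, the rank of $M$ is at most $p$, and $\|M\|\leqslant(cn)^{-1}$. Define

$$\epsilon=\epsilon_1,\quad y=y_1,\quad r=b^{\mathrm T}X,\quad w=\frac1{1+X^{\mathrm T}MX},\quad\bar w=\frac1{1+\mathrm{tr}\,M},\quad\Delta=X^{\mathrm T}MX-\mathrm{tr}\,M .$$

We always have $E_*(\epsilon r)=a^{\mathrm T}b=1$, and on $\Omega$ the identities (2) hold with $w_1=w$.

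Since $cn\|b\|^2\leqslant F_-$ on $\Omega$,

$$1\leqslant\|b\|^2\leqslant1+(cn)^{-1}\sum_i\epsilon_i^2 . \tag{A5}$$

By Jensen's inequality, $\|b\|^4$ is uniformly integrable. So is $r^4$, on conditioning on $b$.

By (1) and the Cauchy–Schwarz inequality,

$$E(e_1^2;\Omega^{\mathrm c})\leqslant n\,\mathrm{pr}(\Omega^{\mathrm c})+\Big\{\mathrm{var}\Big(\sum_i\epsilon_i^2\Big)\mathrm{pr}(\Omega^{\mathrm c})\Big\}^{1/2}\to0 .$$

Off $\Omega$ we have $wr=\epsilon$, and $E(\epsilon^2;\Omega^{\mathrm c})=\mathrm{pr}(\Omega^{\mathrm c})$ by independence. Consequently

$$|e_1-wr|_2\to0,\qquad|\epsilon e_1-w_1-w(\epsilon r-1)|_1=o(n^{-1}). \tag{A6}$$

### *Almost sure convergence*

**Lemma A1.** *Both $|\Delta|_2$ and $|w-\tau|_2$ are $O(p^{1/2}/n)$.*

*Proof.* The first bound follows from (A1), and $|w-\bar w|\leqslant|\Delta|$. Suppose that case $i$ is deleted instead of the first. Outside an event of probability $O(n^{-2})$, this changes $M$ by a matrix of rank at most two and norm at most $(cn)^{-1}$, so it changes $\bar w$ by $O(n^{-1})$. Hence $|w-w_i|_2=O(p^{1/2}/n)$ uniformly in $i$. Now average over $i$, using $n^{-1}\sum_iw_i=\tau$ on $\Omega$. ∎

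**Lemma A2.** *For any nonrandom sequence of unit vectors $a\in H$, we have $a^{\mathrm T}Sa/n\to1$ and $F(a)/n\to1-q$, almost surely and in mean.*

*Proof.* Lemma A5 with $\mathcal K=\{a\}$ gives the first almost sure limit. Next let $G$ be the minimum of $h^{\mathrm T}Sh$ over

$$\mathcal K=\{h\in H:a^{\mathrm T}h=1,\ \|h\|^2\leqslant2/c\}.$$

Then $G=F$ whenever $\lambda_{\min}(S)\geqslant cn$ and $a^{\mathrm T}Sa\leqslant2n$, and so almost surely for all large $n$.

We have $0\leqslant F\leqslant G\leqslant a^{\mathrm T}Sa$ and $|a^{\mathrm T}Sa/n|_2\leqslant C$. Thus all three variables, divided by $n$, are uniformly integrable. By (1), symmetry, (A6) and Lemma A1,

$$E(G)/n=E(F)/n+o(1)=E(\epsilon e_1)+o(1)=\tau E(\epsilon r)+o(1)\to1-q .$$

Lemma A5 completes the proof. ∎

By polarization, $\bar y=\iota^{\mathrm T}Sd/n\to0$, so $T/n=d^{\mathrm T}Sd/n-\bar y^2\to1$ almost surely. Now (A4) gives $R^{*2}\to\rho^2$ almost surely, which is the first part of Theorem 1.

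From here on we take $a=u$. Apply Lemma A2 to $n-1$ observations and polarize the form $h^{\mathrm T}S_-^{-1}h$. This gives $n\tau h^{\mathrm T}S_-^{-1}u-h^{\mathrm T}u\to0$, and hence $h^{\mathrm T}(b-u)\to0$ in probability, for every nonrandom sequence of unit vectors $h\in H$. The sequence is arbitrary, $b-u\in H$ and $\|b\|^2$ is uniformly integrable, so

$$\sup_{h\in\mathbb R^{m+1},\ \|h\|=1}E[\{h^{\mathrm T}(b-u)\}^2]\to0 . \tag{A7}$$

### *Asymptotic normality*

Let $p\leqslant N\leqslant n$ with $N\to\infty$. Theorem 1 uses $N=n$; the choice $N=p$ is needed only for (7) when $q=0$. Put

$$L=N^{-1/2}\Big(F-\tau\sum_{i\geqslant1}y_i^2\Big),\qquad L_-=N^{-1/2}\Big(F_--\tau\sum_{i\geqslant2}y_i^2\Big),\qquad U=\epsilon r-y^2 .$$

Then $L_-$ is independent of $X$ and $E_*(U)=0$. By (2),

$$N^{1/2}(L-L_-)=wr^2-\tau y^2\quad\text{on }\Omega, \tag{A8}$$

so $L-L_-\to0$ in probability. Let $f(x)=\exp(\mathrm itx)$. We allow $t$ to be any bounded sequence, which makes all error terms uniform on bounded $t$-intervals.

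**Lemma A3.** *We have $E\{Lf(L)\}=nN^{-1/2}\tau E[U\{f(L)-f(L_-)\}]+o(1)$.*

*Proof.* By (1),

$$N^{1/2}L=\sum_i\{\epsilon_ie_i-w_i-\tau(y_i^2-1)\}+\Big(\sum_iw_i-n\tau\Big).$$

The last term vanishes on $\Omega$ and is at most $n$ in absolute value. Symmetry and (A6) therefore give

$$E\{Lf(L)\}=nN^{-1/2}E[\{\tau U+(w-\tau)(\epsilon r-1)\}f(L)]+o(1).$$

Since $E\{Uf(L_-)\}=0$, it remains to show that

$$E\{(w-\tau)(\epsilon r-1)f(L)\}=o(N^{1/2}/n).$$

Uniform integrability gives $|(\epsilon r-1)\{f(L)-f(L_-)\}|_2\to0$, so by Lemma A1 we may replace $L$ by $L_-$. Because $E_*(\epsilon r-1)=0$, we may then replace $w-\tau$ by

$$w-\bar w=-\bar w^2\Delta-\bar w(w-\bar w)\Delta .$$

The second term contributes at most $|\Delta|_2\,|(w-\bar w)(\epsilon r-1)|_2=o(p^{1/2}/n)$, again by uniform integrability. For the first term, write $r=(r-b_0)+b_0$ and apply (A2) with $B=M$ to get

$$E|E_*\{\Delta(\epsilon r-1)\}|\leqslant CE(\|M\|\,\|b\|)+|\Delta|_2|b_0|_2=O(n^{-1})+o(p^{1/2}/n).$$

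Here $|b_0|_2\to0$ by (A7), as $u_0=0$. ∎

*Proof of the asymptotic normality in Theorem 1.* Take $N=n$. By (A8) and Lemma A1,

$$n^{1/2}U\{f(L)-f(L_-)\}-\mathrm it\tau U(r^2-y^2)f(L_-)\to0$$

in probability. On $\Omega$ this variable is bounded by $C|U|(r^2+y^2)$, which is uniformly integrable. Its absolute value has integral $O(n^{-3/2})$ over $\Omega^{\mathrm c}$, where $r=\epsilon$. Lemma A3 thus gives

$$E\{Lf(L)\}=\mathrm it\tau^2E[E_*\{U(r^2-y^2)\}f(L_-)]+o(1). \tag{A9}$$

Separate $b_0\epsilon$ from $U$ and apply (A2) with $B=bb^{\mathrm T}-dd^{\mathrm T}$. Then

$$\begin{aligned}E_*\{U(r^2-y^2)\}={}&2\|b\|^2+2-2(d^{\mathrm T}u)(d^{\mathrm T}b)-2(d^{\mathrm T}b)^2\\&+\kappa\sum_{k\geqslant1}(u_kb_k-d_k^2)(b_k^2-d_k^2)+O(|b_0|\,\|b\|^2).\end{aligned}$$

In every term except $2\|b\|^2$ we may replace $b$ by $u$. Indeed, the $k$th summand changes by at most $C(|u_k|+|d_k|)|b_k-u_k|(b_k^2+u_k^2+d_k^2)$. The total change is therefore at most $C\|b\|^2\delta$, where

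$$\delta^2=b_0^2+\{d^{\mathrm T}(b-u)\}^2+\sum_{k\geqslant1}(u_k^2+d_k^2)(b_k-u_k)^2 .$$

By (A7), $E(\delta^2)\to0$, and so $E(\|b\|^2\delta)\to0$.

For the term $2\|b\|^2$ we use symmetry a second time. Since $\|b\|^2=E_*(r^2)$, and $|e_1-\tau r|_2\to0$ by (A6) and Lemma A1,

$$\tau^2E\{\|b\|^2f(L_-)\}=E\{e_1^2f(L)\}+o(1)=E\{n^{-1}Ff(L)\}+o(1)=\tau E\{f(L)\}+o(1).$$

The last two steps use (1) and Lemma A2.

Let $\varphi_n(t)=E\{f(L)\}$, so that $\varphi_n'(t)=\mathrm iE\{Lf(L)\}$. As $(d^{\mathrm T}u)^2=1-\rho^2$, equation (A9) becomes

$$\varphi_n'(t)=-tV_n\varphi_n(t)+o(1),\qquad V_n=2\tau+\tau^2\Big\{4\rho^2-2+\kappa\sum_{k\geqslant1}(u_k^2-d_k^2)^2\Big\}.$$

The sequence $V_n$ is bounded. Multiplying by $\exp(V_nt^2/2)$ and integrating from zero gives $\varphi_n(t)=\exp(-V_nt^2/2)+o(1)$.

Finally, $F-\tau T=n^{1/2}L+\tau n\bar y^2$ with $E(n\bar y^2)=1$, and $T/n\to1$. Also

$$(1-\rho^2)^2V_n=\sigma^2(\rho^2)+(1-q)^2\kappa\gamma_n+o(1).$$

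The result follows from (A4) and Lévy's continuity theorem. ∎

### *Proof of Theorem 2*

Since $\gamma_n$ is bounded, Theorem 1 shows that (4) is equivalent to $\kappa\gamma_n\to0$. Suppose that $0<\rho<1$. By (A4) and the delta method, the left sides of (5) and (6) equal that of (4) multiplied by $1/(1-q)$ and $1/\sigma(\rho^2)$ respectively, up to $o_P(1)$. The three limits are therefore equivalent.

Now let $\rho=0$, so that $\gamma_n=0$. The derivative of $\arccos(x^{1/2})$ is $-\{4x(1-x)\}^{-1/2}$, so (7) follows from (4) when $q>0$. The left side of (7) never exceeds $(2n)^{1/2}\arcsin(q_n^{1/2})\leqslant Cp^{1/2}$, so (7) fails unless $p\to\infty$.

There remains the boundary case $q=0$, $p\to\infty$, where (4) is degenerate. Take $N=p$. It suffices to prove that $L\to N(0,2)$. For then (A4) gives $np^{-1/2}(R^2-q_n)\to N(0,2)$ and $R^2/q_n\to1$ in probability, and (7) follows from the mean value theorem.

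*Step 1: the size of $b-u$.* Here $u=d$ and $y=\epsilon$. Put

$$\zeta=(np)^{-1/2}\sum_{i\geqslant2}\epsilon_ix_i,\qquad\psi=q_n^{-1/2}(b-u)=-nM\zeta .$$

We have $E(\epsilon_ix_i)=0$ and $\mathrm{var}(\|x_i\|^2)\leqslant Cp$, and $\Gamma=E(\epsilon_i^2x_ix_i^{\mathrm T})$ has norm at most $C$. In the expansion of $np\|\zeta\|^2$, the diagonal terms sum to $p\sum_{i\geqslant2}\epsilon_i^2$ with mean absolute error $O(np^{1/2})$. The sum of the other terms has second moment at most $2n^2\mathrm{tr}\,\Gamma^2\leqslant Cn^2p$. Hence $\|\zeta\|^2\to1$ in mean.

On $\Omega$, with $I$ the identity on the space of the $x_i$,

$$(1-n^{-1})\psi+\zeta=(np)^{-1/2}M\sum_{i,j\geqslant2}(x_ix_i^{\mathrm T}-I)x_j\epsilon_j .$$

A term with $i\neq j$ has mean zero given either of its two observations. The sum of these terms therefore has second moment at most $Cn^2E\,\mathrm{tr}(x_2x_2^{\mathrm T}-I)^2\leqslant Cn^2p^2$. The terms with $i=j$ sum to

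$$(p-1)(np)^{1/2}\zeta+\sum_{i\geqslant2}(\|x_i\|^2-p)\epsilon_ix_i,$$

whose expected norm is $O(np)$. Thus $\|\psi+\zeta\|=O_P(q_n^{1/2})$. Since $\|\psi\|\leqslant\|\zeta\|/c$, uniform integrability gives $E\|\psi+\zeta\|^2\to0$. As $E(\zeta_k^2)\leqslant C/p$, we conclude that $\|\psi\|^2\to1$ in mean and $\max_kE(\psi_k^2)\to0$.

*Step 2: the differential equation.* Let $W=\epsilon\,\psi^{\mathrm T}X=q_n^{-1/2}U$, which vanishes off $\Omega$. Conditioning on $\psi$ shows that $W^2$ is uniformly integrable. Since $u^{\mathrm T}\psi=0$, (A2) gives

$$E_*(W^2)=\|\psi\|^2+\sum_{k\geqslant1}(\kappa\psi_k^2+2\mu_3\psi_0\psi_k)u_k^2\to1$$

in mean. Lemma A3 reads $E\{Lf(L)\}=n^{1/2}\tau E[W\{f(L)-f(L_-)\}]+o(1)$. On $\Omega$, (A8) reads

$$L-L_-=2\tau n^{-1/2}W+\tau(q_n/n)^{1/2}(\psi^{\mathrm T}X)^2+Zr^2/n,\qquad Z=np^{-1/2}(w-\tau),$$

where $|Z|_2\leqslant C$. We discard the last two terms, using $|f(x+h)-f(x)|\leqslant C\min(1,|h|)$.

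The last term costs at most $CE\{n^{1/2}|W|\min(1,|Z|r^2/n)\}$. The integrand tends to zero in probability and is bounded by $|W|(|Z|r^2)^{1/2}$. This bound is uniformly integrable because $W^2$ is and $E(|Z|r^2)\leqslant C$. So the cost is $o(1)$.

The middle term costs at most $CE(\|\psi\|^2\|b-u\|)$. Where $\sum_i\epsilon_i^2\leqslant2n$, the factor $\|b-u\|$ is bounded by (A5) and tends to zero in probability, so the contribution is $o(1)$. Elsewhere (A5) bounds the integrand by $Cq_n^{-1}(n^{-1}\sum_i\epsilon_i^2-1)^2$, whose mean is $O(1/p)$.

Expanding as for (A9) now gives $E\{Lf(L)\}=2\mathrm it\tau^2E\{W^2f(L_-)\}+o(1)$. Hence $\varphi_n'(t)=-2t\varphi_n(t)+o(1)$, and $L\to N(0,2)$. ∎

### *Some lemmas*

**Lemma A4.** *There is $c>0$ such that $\mathrm{pr}\{\lambda_{\min}(S)<cn\}=O(n^{-2})$.*

*Proof.* Let $\nu=\dim H$, so that $\nu/n\to q$. Fix $\theta$ with $\max(q,1/2)<\theta<1$, and let $s$ be a large constant. In this proof $C$ does not depend on $s$. For a positive semidefinite operator $Q$ on $H$, define

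$$\Phi(Q)=\max_{\ell<\lambda_{\min}(Q)}\{s\ell+\log\det(Q-\ell I)-\mathrm{tr}(Q-\ell I)^{-1}\}.$$

The function in braces is strictly concave and tends to $-\infty$ at both ends of its range. At its maximizer, $B=(Q-\ell I)^{-1}$ satisfies $\mathrm{tr}\,B+\mathrm{tr}\,B^2=s$. Keeping this $\ell$ and writing $z=z_1$, the rank-one update formulae give

$$\Phi(Q+zz^{\mathrm T})-\Phi(Q)\geqslant J=\log(1+z^{\mathrm T}Bz)+\frac{z^{\mathrm T}B^2z}{1+z^{\mathrm T}Bz}\geqslant0 .$$

By (A1), $|z^{\mathrm T}Bz-\mathrm{tr}\,B|\leqslant s^\theta/2$ except with probability at most $Cs^{1-2\theta}$. There are two cases.

- If $\mathrm{tr}\,B\geqslant s^\theta$, then $J\geqslant\log(s^\theta/2)$ outside this exceptional event.
- If $\mathrm{tr}\,B<s^\theta$, then $\mathrm{tr}\,B^2\geqslant s/2$. By (A1) and the Paley–Zygmund inequality, $z^{\mathrm T}B^2z\geqslant s/4$ with probability at least $1/C$. So $J\geqslant s^{1-\theta}/8$ with probability at least $1/(2C)$.

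In both cases $E\min(J,s)\geqslant\theta\log s-1$ for large $s$, uniformly in $Q$. Add the observations one at a time and apply Azuma's inequality to the conditionally centred variables $\min(J,s)$. Except with probability at most $\exp\{-n/(2s^2)\}$,

$$\Phi(S)-\Phi(0)\geqslant n(\theta\log s-2).$$

The choice $\ell=-n/s$ shows that $\Phi(0)\geqslant\nu\log(n/s)-n-s$. The inequality $\log x\leqslant\log n+x/n-1$ shows that

$$\Phi(S)\leqslant s\lambda_{\min}(S)+\nu\log n+(n^{-1}\mathrm{tr}\,S-\nu).$$

The last bracket has mean zero and, by (A1), bounded variance. It is therefore at most $n$ except with probability $O(n^{-2})$. Combining these bounds,

$$s\lambda_{\min}(S)\geqslant(\theta n-\nu)\log s-4n-s .$$

Choose $s$ so large that also $(\theta-q)\log s>5$, and take $c=1/s$. ∎

**Lemma A5.** *Let $\mathcal K\subset H$ be nonrandom, nonempty, compact and convex, with $\|h\|\leqslant C$ on $\mathcal K$. Then $G=\min_{h\in\mathcal K}h^{\mathrm T}Sh$ satisfies $\{G-E(G)\}/n\to0$ almost surely.*

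*Proof.* Let $G_i$ be the minimum when case $i$ is deleted, and let $h_i$ be the corresponding minimizer of least norm. Both are independent of $X_i$, and $0\leqslant G-G_i\leqslant(h_i^{\mathrm T}X_i)^2$. Split $X_i$ as in (A3) with $K=n^{1/2}$. We can then write $G-G_i=\alpha_i+\beta_i$, where $0\leqslant\alpha_i\leqslant2(h_i^{\mathrm T}X_i')^2$ and $0\leqslant\beta_i\leqslant2(h_i^{\mathrm T}X_i'')^2$. Since $(E_i-E_{i-1})G_i=0$,

$$G-E(G)=\sum_i(E_i-E_{i-1})\alpha_i+\sum_i(E_i-E_{i-1})\beta_i .$$

By (A3),

$$E_{i-1}(\alpha_i^2)\leqslant C,\qquad E(\alpha_i^4)\leqslant C\{1+E(\xi^8;\xi^2\leqslant n)\},\qquad E(\beta_i)\leqslant CE(\xi^2;\xi^2>n).$$

Bound the fourth moment of the first sum by Rosenthal's inequality, and the first absolute moment of the second sum term by term. For each $\eta>0$, Markov's inequality gives

$$\mathrm{pr}\{|G-E(G)|>\eta n\}\leqslant C_\eta\{n^{-2}+n^{-3}E(\xi^8;\xi^2\leqslant n)+E(\xi^2;\xi^2>n)\}.$$

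Summing over $n$ inside the expectations bounds the total by a multiple of $1+E(\xi^4)$. The Borel–Cantelli lemma applies, whatever the dependence between the samples for different $n$. ∎
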